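# Unlocking Mixture-of-Experts with One Identity: A Short Proof of Global Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-Experts (MoE) models route each input to one of several regressors through a softmax gate. Makkuva, Oh, Kannan and Viswanath proposed to learn the regressors from two moment tensors and then the gate by EM from an arbitrary initialization. We give short, self-contained proofs of both of their guarantees. The tensor formula follows from the leading coefficient of a polynomial. The convergence of EM follows from an exact identity for the E-step, which treats any number of experts and inexact regressors together, without differentiating the posterior.

The identity also exposes an error in the original EM theorem. Its contraction factor cannot vanish with the noise if the activation is constant on a set of positive measure, as ReLU is. We prove the full statement, with better rates, for the remaining activations, and we prove two corrected statements for ReLU.

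## 1 Introduction

We revisit the problem of learning a Mixture-of-Experts [1]. In the $k$-MoE model, an input $x\in\mathbb R^d$ and its label $y\in\mathbb R$ are related by

$$P_{y|x}=\sum_{i=1}^k p_i^*(x)\,\mathcal N\big(y\,|\,g(\langle a_i^*,x\rangle),\sigma^2\big),\qquad p_i^*(x)=\frac{e^{\langle w_i^*,x\rangle}}{\sum_j e^{\langle w_j^*,x\rangle}}. \tag{1}$$

The gate selects expert $i$ with probability $p_i^*(x)$, and we observe that expert's output in Gaussian noise. The activation $g$ and the noise level $\sigma>0$ are known. The regressors $a_i^*$ and the gating parameters $w_i^*$ are not.

Makkuva et al. [2] gave the first global consistency guarantee for this model, in two parts: their Theorem 1 for the regressors and their Theorem 2 for the gate. Most of the work lies in the second part. They differentiate the posterior in the gating parameters, control that derivative uniformly along a path, and apply a general convergence theorem for EM. This is done first for $k=2$ and then for all $k$. They then differentiate the posterior in the regressors and apply a stability lemma for minimizers. This raises a question:

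*Can the error of an E-step be computed directly?*

It can, and this leads to the following contributions.

**1) Short proofs.** We prove both guarantees for all $k$ at once (Theorems 1 and 2). The whole argument is in Appendices A and B. It uses identity (7), the AM–GM and Hölder inequalities, and Gaussian integrals.

**2) Better rates.** The coefficient of the regressor error improves from $O(1)$ to $O(\sigma)$. For linear experts, the contraction factor improves from $O(\sigma^{1/4})$ to $O(\sigma^{1/2})$.

**3) A correction.** The EM theorem of [2] is false when two experts can produce the same output with positive probability (Theorem 3). This includes ReLU, for which Theorem 4 gives replacements.

**Related work.** The algorithms, the label transforms and the formulation of the guarantees are due to [2], as is the observation that vanishing Hermite moments remove the gate from the tensors. The sequel [3] treats gradient descent under the same assumptions. Fruytier et al. [4] view joint EM as mirror descent and obtain local guarantees. Candocia et al. [5] obtain global guarantees in a different model, with clustered inputs. We know of no simpler proof of the theorems of [2] in later work.

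Several of our ingredients are classical. Combining strong concavity with the optimality condition of the M-step follows Balakrishnan, Wainwright and Yu [6]. Ma, Xu and Jordan [7] showed that the overlap of the components controls the local rate of EM. We bound that overlap by the Bhattacharyya coefficient, as in detection theory [8]. The symmetry behind (7) is the reversibility familiar from data augmentation [9]. Whitening and decomposing the tensors is standard [10].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$, and $Z$ for a standard normal variable. Every gating parameter $w=(w_1,\dots,w_k)$ has $w_k=0$. We set $\|w\|=\max_i|w_i|$ and $\Omega=\{w:\|w\|\le R\}$. The softmax probabilities at $w$ are $p_i^w(x)$. We usually omit the argument $x$.

## 2 Algorithms

We recall the population form of the two steps of [2].

### Step 1: Estimation of regressors

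Transform the label by $\mathcal P_2(y)=y^2+\gamma y$ and $\mathcal P_3(y)=y^3+\alpha y^2+\beta y$. Transform the input by the Hermite tensors

$$\mathcal S_2(x)=x\otimes x-I,\qquad \mathcal S_3(x)_{abc}=x_ax_bx_c-x_a\delta_{bc}-x_b\delta_{ac}-x_c\delta_{ab}.$$

Decomposing $\mathcal T_\ell=\mathbb E[\mathcal P_\ell(y)\mathcal S_\ell(x)]$, $\ell=2,3$, produces estimates $a_1,\dots,a_k$.

### Step 2: Estimation of gating parameters

Freeze these estimates. Put $\mu_i=g(\langle a_i,x\rangle)$ and $N_i(y)=\mathcal N(y|\mu_i,\sigma^2)$, and define $\mu_i^*,N_i^*$ in the same way from $a_i^*$. At the current iterate $w$, write $p_i=p_i^w$. The E-step forms

$$f=\sum_jp_jN_j,\qquad r_i=\frac{p_iN_i}{f},\qquad q_i=\mathbb E[r_i(y)\,|\,x],$$

where the expectation is under (1). The M-step returns a maximizer $M(w)$, over $m\in\Omega$, of

$$Q(m|w)=\mathbb E\Big[\sum_iq_i\langle m_i,x\rangle-\log\sum_ie^{\langle m_i,x\rangle}\Big]. \tag{2}$$

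The iterates are $w^{(t+1)}=M(w^{(t)})$.

## 3 Theoretical analysis

We work under the assumptions of [2].

1. $x\sim\mathcal N(0,I_d)$.
2. $|a_i^*|=1$ for all $i$, and $w^*\in\Omega$.
3. The $a_i^*$ are linearly independent, and every $w_j^*$ is orthogonal to all of them.
4. $g$ is $(\alpha,\beta,\gamma)$-valid. This means that for $\ell=2,3$, the function $h_\ell(s)=\mathbb E\,\mathcal P_\ell(g(s)+\sigma Z)$ satisfies $\mathbb E h_\ell^{(n)}(Z)=0$ for $1\le n<\ell$, and $c_\ell:=\mathbb Eh_\ell^{(\ell)}(Z)\ne0$.

**Remark.** The derivatives in Assumption 4 are weak derivatives. Thus $\mathbb Eh^{(n)}(Z)=\mathbb E[h(Z)\mathrm{He}_n(Z)]$, where $\mathrm{He}_n$ is the monic Hermite polynomial of degree $n$. The regularity of $g$ is left implicit in [2], whose proof handles inexact regressors only when $|g'|\le1$. We allow any locally Lipschitz $g$ whose derivative grows at most exponentially. This is used only to ensure that moments exist and to convert errors in $a_i$ into errors in $\mu_i$.

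**Theorem 1 (Recovery of regression parameters).** *For $\ell=2,3$,*

$$\mathcal T_\ell=c_\ell\sum_{i=1}^k\mathbb E[p_i^*]\,(a_i^*)^{\otimes\ell}.$$

*Decomposing these tensors recovers the $a_i^*$ up to relabeling.*

*Proof (Sketch).* As a polynomial in $\langle a_i^*,x\rangle$, the tensor $\mathcal S_\ell(x)$ has leading coefficient $(a_i^*)^{\otimes \ell}$. The gate does not depend on this coordinate, and validity removes all lower powers. Appendix A has the full proof. ∎

Call $g$ *tie-free* if each of its level sets has Lebesgue measure zero. The identity, the sigmoid and all other strictly monotone functions are tie-free. Define the overlaps

$$b_{ij}=e^{-(\mu_i-\mu_j)^2/(8\sigma^2)},\qquad b_{ij}^*=e^{-(\mu^*_i-\mu^*_j)^2/(8\sigma^2)},\qquad \rho_\sigma=\max_{i\ne j}\|b_{ij}^*\|_{L^2}.$$

The number $\rho_\sigma$ depends only on $g$, $\sigma$ and the angles between the true regressors.

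**Theorem 2 (Recovery of gating parameters).** *Let $\max_i|a_i-a_i^*|=\sigma^2\varepsilon$. There are constants $C=C(k,R)$ and $L=L(g)$ such that, for every $w^{(0)}\in\Omega$,*

$$\|w^{(t)}-w^*\|\le\kappa_\sigma^t\,\|w^{(0)}-w^*\|+\kappa\varepsilon\sum_{n=0}^{t-1}\kappa_\sigma^n, \tag{3}$$

*with the dimension-independent constants*

$$\kappa_\sigma=C\rho_\sigma,\qquad \kappa=CL\sigma+2R\sigma^2.$$

*If $g$ is tie-free, then $\kappa_\sigma\to0$ as $\sigma\to0$. Hence there is a dimension-independent $\sigma_0>0$ such that $\kappa_\sigma<1$ and $\kappa\le(k-1)\sqrt{6(2+\sigma^2)}/2$ for all $\sigma<\sigma_0$.*

*Proof (Sketch).* Pretend that the labels come from the estimated experts, at a small cost in total variation. Then $q_i-p_i^*$ is the mass wrongly assigned to expert $i$ minus the mass wrongly taken from it. For each pair of experts, these two masses share a factor that is controlled by $b_{ij}$. Strong concavity carries the resulting bound through the M-step. Appendix B has the full proof. ∎

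**Remark.** For linear experts, $\rho_\sigma=(1+D^2/(2\sigma^2))^{-1/4}$, where $D=\min_{i\neq j}|a_i^*-a_j^*|$. So $\kappa_\sigma=O((\sigma/D)^{1/2})$, compared with $O((\sigma/D)^{1/4})$ in [2, Appendix F]. The statement in [2] suppresses this dependence on the regressors. It is unavoidable, since identical experts give $M(w)=w$.

**Activations with ties.** In [2], the limit $\kappa_\sigma\to0$ is claimed without the tie-free condition, and explicitly for ReLU. The proof there considers both signs of a difference of two squared residuals but omits the value zero. The next theorem shows that the tie-free condition excludes only activations for which the claim is false.

**Theorem 3 (Ties obstruct contraction).** *Let $a_i=a_i^*$ for all $i$.*

*(a) If $g$ is not tie-free and $\|w^*\|<R$, then $\liminf_{\sigma\to0}\|M(w)-w^*\|>0$ for every $w\in\Omega\setminus\{w^*\}$. Thus (3) cannot hold with $\kappa_\sigma\to0$.*

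*(b) For ReLU and $k=8$, there is an instance in which, for all small $\sigma$, (3) cannot hold with any $\kappa_\sigma\le1$.*

For ReLU we must therefore change either the claim or the algorithm. Each change gives a positive result.

**Theorem 4 (ReLU experts).** *For ReLU, (3) holds with dimension-independent constants and $\kappa=O(\sigma)$ in both of the following cases.*

*(a) The algorithm is unchanged, $k=2$ and $R=1$. Then $\limsup_{\sigma\to0}\kappa_\sigma<0.92$.*

*(b) $k$ and $R$ are arbitrary, and the expectation in (2) is restricted to inputs with $\langle a_i,x\rangle>0$ for all $i$. Then $\kappa_\sigma=O(\sigma^{1/2})$.*

## 4 Discussion

For fixed $x$ and $w$, the E-step is linear in the distribution of the label. We obtained a short proof by using this linearity and leaving the posterior fixed. Like the results of [2], ours concern population iterates, and they give contraction only at small noise. For ReLU with general $k$, we do not know whether the unchanged algorithm converges globally in some sense weaker than (3).

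---

**Organization.** Appendices A and B prove the two main guarantees. Appendix C proves the statements about ties and ReLU, and is not needed for the first two.

## A Proof of Theorem 1

Let $h=h_\ell-\mathbb Eh_\ell(Z)$. By Assumption 4, $h(Z)$ is orthogonal to all polynomials in $Z$ of degree below $\ell$, and $\mathbb E[h(Z)Z^\ell]=c_\ell$. Since $\sum_ip_i^*=1$ and $\mathbb E\,\mathcal S_\ell(x)=0$,

$$\mathcal T_\ell=\sum_i\mathbb E\big[p_i^*(x)\,h(\langle a_i^*,x\rangle)\,\mathcal S_\ell(x)\big].$$

Fix $i$ and write $x=Za_i^*+x'$, where $Z=\langle a_i^*,x\rangle$ is independent of $x'$. Assumption 3 gives $p_i^*(x)=p_i^*(x')$. For fixed $x'$, the tensor $\mathcal S_\ell(x)$ equals $Z^\ell(a_i^*)^{\otimes\ell}$ plus terms of lower degree in $Z$. Integrating over $Z$ first, the $i$th summand is $c_\ell\,\mathbb E[p_i^*](a_i^*)^{\otimes\ell}$. This proves the formula.

Recovery is the usual whitening argument [10]. Let $\pi_i=\mathbb Ep_i^*>0$. The matrix $\mathcal T_2/c_2$ is positive semidefinite of rank $k$. Choose $U\in\mathbb R^{d\times k}$ with $U^\top(\mathcal T_2/c_2)U=I_k$. The vectors $o_i=\sqrt{\pi_i}\,U^\top a_i^*$ are then orthonormal, and

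$$\mathcal T_3(U,U,U)/c_3=\sum_i\pi_i^{-1/2}o_i^{\otimes3}.$$

Contracting this tensor with a generic vector gives a matrix with distinct eigenvalues and eigenvectors $\pm o_i$. Evaluating the tensor at these eigenvectors gives the signs and the $\pi_i$. Finally, $U^\top$ is injective on the range of $\mathcal T_2$, which determines each $a_i^*$. ∎

## B Proof of Theorem 2

Fix $w\in\Omega$ and put

$$\Delta=w-w^*,\qquad s_{ij}=\tfrac12\langle\Delta_i-\Delta_j,x\rangle,\qquad m=M(w),\qquad v=m-w^*,\qquad u_i=\langle v_i,x\rangle.$$

We need one lemma for each step of EM.

**Lemma 1 (E-step).** *For every $x$ and $i$,*

$$|q_i-p_i^*|\le\sum_{j\ne i}b_{ij}\,|\sinh s_{ij}|+\frac1\sigma\sum_j|\mu_j-\mu_j^*|.$$

**Lemma 2 (M-step).** *With $\lambda=1/(\pi ke^{2R^2})$,*

$$\lambda\|v\|^2\le\sum_i\mathbb E[(q_i-p_i^*)\,u_i].$$

*Proof of Theorem 2.* Let $\eta=\max_j\|\mu_j-\mu_j^*\|_{L^2}$. Since $s\mapsto e^{-s^2/8}$ is $\frac12$-Lipschitz,

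$$\|b_{ij}\|_{L^2}\le\rho_\sigma+\eta/\sigma\qquad(i\neq j). \tag{4}$$

The variable $s_{ij}$ is a centered Gaussian with standard deviation at most $\|\Delta\|\le2R$. By convexity of $\sinh$ on $[0,\infty)$,

$$\|\sinh s_{ij}\|_{L^4}\,\|u_i\|_{L^4}\le A\,\|\Delta\|\,\|v\|,\qquad A:=\frac{\|\sinh(2RZ)\|_{L^4}\|Z\|_{L^4}}{2R}. \tag{5}$$

Insert Lemma 1 into Lemma 2 and apply Hölder's inequality with (4) and (5):

$$\lambda\|v\|^2\le k^2\big[A(\rho_\sigma+\eta/\sigma)\|\Delta\|+\eta/\sigma\big]\,\|v\|.$$

Using $\|\Delta\|\le2R$ and setting $C=k^2(1+A+2RA)/\lambda$, we get

$$\|M(w)-w^*\|\le C\rho_\sigma\|w-w^*\|+C\eta/\sigma. \tag{6}$$

Now let $L=\sup\{\|g'(\langle a,x\rangle)\langle e,x\rangle\|_{L^2}:|a|\le2,\ |e|=1\}$. These are two-dimensional Gaussian integrals, so $L$ is finite and does not depend on $d$. If $\sigma^2\varepsilon\le1$, integrating $g'$ along the segment from $a_j^*$ to $a_j$ gives $\eta\le L\sigma^2\varepsilon$. If $\sigma^2\varepsilon>1$, then trivially $\|v\|\le2R\le2R\sigma^2\varepsilon$. In both cases

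$$\|M(w)-w^*\|\le\kappa_\sigma\|w-w^*\|+\kappa\varepsilon,$$

and (3) follows by induction.

For $i\ne j$, the pair $(\langle a_i^*,x\rangle,\langle a_j^*,x\rangle)$ has a positive density on $\mathbb R^2$. If $g$ is tie-free, Fubini's theorem gives $\mu_i^*\ne\mu_j^*$ almost surely. Bounded convergence then gives $\rho_\sigma\to0$. Since also $\kappa\to0$, the required $\sigma_0$ exists. ∎

### B.1 Proof of Lemma 1

All integrals are over $y$. By definition $q_i=\sum_jp_j^*\int r_iN_j^*$. Let $\tilde q_i=\sum_jp_j^*\int r_iN_j$. Since $0\le r_i\le1$ and $\int|N_j'|=\sqrt{2/\pi}/\sigma$,

$$|q_i-\tilde q_i|\le\sum_j\int|N_j-N_j^*|\le\frac1\sigma\sum_j|\mu_j-\mu_j^*|.$$

Since $\sum_jr_j=1$, we can write $p_i^*=\sum_jp_i^*\int r_jN_i$. Subtracting this from $\tilde q_i$ gives the key identity

$$\boxed{\ \tilde q_i-p_i^*=\sum_{j\ne i}(p_ip_j^*-p_jp_i^*)\,O_{ij},\qquad O_{ij}=\int\frac{N_iN_j}{f}.\ } \tag{7}$$

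The softmax normalizers cancel in the ratio $p_ip_j^*/(p_jp_i^*)=e^{2s_{ij}}$. Therefore

$$p_ip_j^*-p_jp_i^*=2\sqrt{p_ip_jp_i^*p_j^*}\,\sinh s_{ij}.$$

By AM–GM, $f\ge2\sqrt{p_ip_jN_iN_j}$, so

$$2\sqrt{p_ip_j}\,O_{ij}\le\int\sqrt{N_iN_j}=b_{ij}.$$

Hence the $j$th term of (7) has absolute value at most $b_{ij}|\sinh s_{ij}|$. ∎

### B.2 Proof of Lemma 2

The point $m$ maximizes (2) on a convex set containing $w^*$, so $\sum_i\mathbb E[(q_i-p_i^m)u_i]\ge0$. Consequently

$$\sum_i\mathbb E[(q_i-p_i^*)u_i]\ \ge\ \sum_i\mathbb E[(p_i^m-p_i^*)u_i]=\int_0^1\mathbb EV_\tau\,d\tau.$$

Here $V_\tau=\sum_jp_j'(u_j-\bar u)^2$ is the variance of $(u_j)$ under the softmax weights $p'$ at $w'=w^*+\tau v\in\Omega$, and $\bar u=\sum_jp'_ju_j$.

Choose $i<k$ with $|v_i|=\|v\|$. Since $u_k=0$, Cauchy–Schwarz gives

$$u_i^2=\big((u_i-\bar u)-(u_k-\bar u)\big)^2\le V_\tau\,(1/p_i'+1/p_k').$$

For every $j$ we have $\mathbb E[1/p_j']=\sum_ne^{|w'_n-w'_j|^2/2}\le ke^{2R^2}$. A second use of Cauchy–Schwarz gives

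$$\tfrac2\pi\|v\|^2=(\mathbb E|u_i|)^2\le2ke^{2R^2}\,\mathbb EV_\tau. \tag{8}$$

Thus $\mathbb EV_\tau\ge\lambda\|v\|^2$ for every $\tau$. ∎

## C Proofs for activations with ties

We keep the notation of Appendix B.

### C.1 Proof of Theorem 3

Here $q=\tilde q$. If $m$ is interior to $\Omega$, the gradient of (2) vanishes, so

$$\mathbb E[(q_i-p_i^*)x]=\mathbb E[(p_i^m-p_i^*)x]. \tag{9}$$

This holds for $i<k$, and by summation also for $i=k$.

**(a)** By (7) and the symmetry of $O_{ij}$,

$$\sum_i\mathbb E[(q_i-p_i^*)\langle\Delta_i,x\rangle]=4\sum_{i<j}\mathbb E\Big[\sqrt{p_ip_jp_i^*p_j^*}\;O_{ij}\,s_{ij}\sinh s_{ij}\Big]. \tag{10}$$

Every integrand on the right is nonnegative. Choose $i$ with $\Delta_i\ne0$, so that $s_{ik}\ne0$ almost surely. Since $g$ has a level set of positive measure, the event $\{\mu_i=\mu_k\}$ has positive probability. On this event, $O_{ik}=\int N_i^2/f\ge1$ by Cauchy–Schwarz. So (10) is bounded below by a positive number that does not depend on $\sigma$.

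Suppose that $m\to w^*$ along a sequence $\sigma\to0$. Then $m$ is eventually interior, and (9) forces the left side of (10) to tend to zero. This is a contradiction.

**(b)** Take $d=9$, $w^*=0$, and regressors orthogonal to a unit vector $e$. Then $Z=\langle e,x\rangle$ is independent of the $\mu_i$. Let

$$w_i=\tau\zeta_ie,\qquad\zeta=(1,-1,-1,-1,1,1,1,0),$$

so that $\|w\|=\tau$. Fix $\sigma$ and let $\tau\downarrow0$. By (6), $\|m\|=O(\tau)$, so (9) applies. Its two sides, paired with $e$, are

$$\frac\tau k\sum_{j\neq i}(\zeta_i-\zeta_j)G_{ij}+o(\tau)\qquad\text{and}\qquad\frac1k\Big\langle m_i-\frac1k\sum_jm_j,\ e\Big\rangle+o(\tau),$$

where $G_{ij}=\mathbb E\int N_iN_j/\sum_nN_n$. The first expansion follows from (7) by dominated convergence, since $O_{ij}\le1/\max(p_i,p_j)$ gives $|p_i-p_j|O_{ij}\le2\tau|Z|$. Subtracting the equation for $i=8$ from the one for $i=1$ yields

$$\lim_{\tau\downarrow0}\frac{\langle m_1,e\rangle}{\tau}=\sum_{j\ne1}(\zeta_1-\zeta_j)G_{1j}-\sum_{j\ne8}(\zeta_8-\zeta_j)G_{8j}. \tag{11}$$

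Let $J=\{n:\mu_n=0\}$. The nonzero outputs are almost surely distinct. So as $\sigma\to0$, bounded convergence gives $G_{ij}\to\mathbb E[\,|J|^{-1};\ i,j\in J]$ for $i\ne j$.

Now choose linearly independent unit regressors with $a_1^*,\dots,a_4^*$ near a unit vector $a\perp e$ and $a_5^*,\dots,a_8^*$ near $-a$. Then $J$ equals each of these two groups with probability near $1/2$. The limit of $G_{ij}$ is therefore near $1/8$ within a group and near $0$ across groups. The right side of (11) is then near $6/8+3/8>1$. Hence for every small $\sigma$, some $\tau>0$ gives $\|M(w)-w^*\|>\|w-w^*\|$. ∎

### C.2 Proof of Theorem 4

For ReLU we have $\eta\le\sigma^2\varepsilon$.

**(a)** For $k=2$, identity (7) reads $\tilde q_1-p_1^*=(p_1-p_1^*)O_{12}$. The harmonic mean is at most the arithmetic mean, so $O_{12}\le\int(p_1N_2+p_2N_1)=1$. Hence $|\tilde q_1-p_1^*|\le|\langle\Delta_1,x\rangle|/4$.

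The set $B=\{\mu_1^*=\mu_2^*=0\}$ lies in a half-space through the origin, and $|\langle\Delta_1,x\rangle u_1|$ is even in $x$. So $B$ contributes at most $\|\Delta\|\|v\|/8$ to $\mathbb E[(\tilde q_1-p_1^*)u_1]$. Outside $B$ we have $\mu_1^*\ne\mu_2^*$ almost surely. There the estimate of Appendix B applies with $\rho_\sigma$ replaced by $\|1_{B^c}b_{12}^*\|_{L^2}$, which tends to zero. The bound on $q_1-\tilde q_1$ is unchanged.

In Lemma 2, the inequality $\cosh s\le e^{s^2/2}$ and $|w_1'|\le1$ give

$$\mathbb EV_\tau=\mathbb E\frac{u_1^2}{4\cosh^2(\langle w_1',x\rangle/2)}\ge\frac14\,\mathbb E\big[u_1^2e^{-\langle w_1',x\rangle^2/4}\big]\ge\frac14\Big(\frac23\Big)^{3/2}\|v\|^2.$$

With this value of $\lambda$, we obtain $\kappa=O(\sigma)$ and $\kappa_\sigma\to1/(8\lambda)=\frac12(3/2)^{3/2}<0.92$.

**(b)** Let $K=\{x:\langle a_i,x\rangle>0\text{ for all }i\}$, and let $2\theta$ be the probability of the corresponding cone for the true regressors. By linear independence $\theta>0$, and $\theta$ depends only on their Gram matrix.

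If $\sigma^2\varepsilon>\theta/k$, then $\|v\|\le2R\le(2Rk\sigma^2/\theta)\,\varepsilon$, which suffices.

Suppose instead that $\sigma^2\varepsilon\le\theta/k$. The event $\{\langle a_i^*,x\rangle>0\ge\langle a_i,x\rangle\}$ has probability $\angle(a_i,a_i^*)/(2\pi)\le\sigma^2\varepsilon$, so $\mathbb P(K)\ge\theta$. Repeat Appendix B with the factor $1_K$ inside the expectations. Lemma 1 is pointwise and does not change. Since $\mathbb P(|Z|\le\theta/2)\le\theta/2$, we have $\mathbb E[1_K|u_i|]\ge\theta^2\|v\|/4$. The argument for (8) then gives Lemma 2 with $\lambda=\theta^4/(32ke^{2R^2})$.

On $K$, the overlaps $b_{ij}$ equal those of linear experts. Applying (4) to the identity activation gives

$$\|1_Kb_{ij}\|_{L^2}\le\big(1+D^2/(2\sigma^2)\big)^{-1/4}+\sigma\varepsilon.$$

The derivation of (6) now yields $\kappa_\sigma=O(\sigma^{1/2})$ and $\kappa=O(\sigma)$. ∎
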